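\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Optimal noiseless capture of traveling single photons by a device with bounded coupling and unrestricted internal control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the largest efficiency with which a Markov device with bounded coupling can store a traveling single photon field without adding noise. The device has ideal, arbitrarily fast internal control and unlimited ancillas, but no scattering term and no access to its output field. For every finite dimensional coupling operator $L$ of lowering type and every wavepacket, the optimum equals that of one tunable qubit with maximal rate $R(L)$, a constant given by a variational formula. For $n$ atoms, each coupled at rate $\kappa$, this constant is $\kappa(n^2/8+O(n))$, compared with $\kappa n$ for conventional ensemble memories. The gain survives independent spontaneous emission at no cost in cooperativity. For a resonator of linewidth $\kappa$ whose mean photon number under vacuum input is at most $N$, the corresponding rate is exactly $\kappa(N+1)$.
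\end{abstract}

\section{Introduction}

A node of a quantum network receives information by converting the state of a traveling field into the state of a stationary system \cite{CZKM97}. The simplest signal is a superposition of the vacuum and one photon with a known wavepacket $\xi$. How short this wavepacket may be depends on how strongly the node couples to the field.

Nurdin, James and Yamamoto \cite{NJY16} showed that a qubit, or equivalently a resonator, captures any wavepacket perfectly if its coupling rate is tuned to $|\xi(t)|^2/\int_{-\infty}^t|\xi|^2$. This rate is unbounded for a wavepacket that starts at a finite time, and they studied the loss caused by truncating it in an example. Write $\eta_k(\xi)$ for the best efficiency of their absorber when the rate may not exceed $k$. Korotkov \cite{ANK11} computed the loss at a sharp leading edge. Kollath-B\"onig et al.\ \cite{KB24} reduced the storage of short pulses in a weakly excited ensemble of $n$ atoms to the same optimization problem. With the cavity adiabatically eliminated and no other losses, the relevant rate there is $k=n\kappa$, where $\kappa$ is the rate for one atom. Spontaneous emission contributes the familiar factor $C/(1+C)$, where $C$ is the cooperativity \cite{GALS07}. Wong and Jiang \cite{WJ25} remove the loss at the leading edge by returning the reflected pulse to the absorber.

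The absorbers in these works contain no excitation other than the signal. Excited devices can respond more strongly. Higgins et al.\ \cite{HB14} proposed absorption rates of order $n^2$ for sensing and energy harvesting, using an engineered environment that holds the atoms near the middle of the Dicke ladder. Shi and Zhuang \cite{SZ24} showed that two-mode squeezing enhances a weak beam splitter without adding noise. Gardner et al.\ \cite{GH25} found the optimal sensitivity to a weak stochastic signal under arbitrary fast control. These results do not determine how well a given coupling can store the quantum state of a given pulse.

In this paper we solve that problem for devices with ideal, arbitrarily fast internal control, no scattering term and no access to the output field. We require that the added noise tend to zero, so that the memory is described by its efficiency alone. Theorem \ref{thm:main} assigns a rate $R(L)$ to every finite dimensional lowering operator $L$ and shows that the optimal efficiency is exactly $\eta_{R(L)}(\xi)$, for all $\xi$. A qubit gains nothing from internal control. An ensemble improves from $\kappa n$ to $\kappa(n^2/8+O(n))$, asymptotically half of its peak superradiant rate, and keeps the factor $C/(1+C)$ (Theorem \ref{thm:atoms}). A resonator that holds at most $N$ photons on average under vacuum input has its linewidth multiplied by exactly $N+1$ (Theorem \ref{thm:res}). For memories that do add noise we prove a weaker bound, in which the rates of the last two examples increase by a bounded factor.

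Our absorber for Theorem \ref{thm:main} may radiate strongly, whereas that of \cite{NJY16} keeps its output in the vacuum. It uses a code on which $L$ splits into a logical lowering operator and a correctable error \cite{KL97}. The idea of correcting errors rapidly while retaining a signal comes from quantum metrology \cite{SSKD17,ZZPJ18}, and codes built from Dicke states appear in \cite{Ou14}. The matching upper bound uses exponential reweighting of photon counts, a tool from the large deviation theory of quantum trajectories \cite{GL10}. For the resonator we iterate the construction of \cite{SZ24} and prove that no nonlinear scheme improves on it. To our knowledge, the formula for $R(L)$ and the three theorems are new.

Section \ref{sec:prelim} specifies the model and collects facts about the tunable qubit. Section \ref{sec:main} proves the main theorem, treats ensembles, added noise and resonators, and ends with a numerical example. Section \ref{sec:concl} concludes the paper.

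\section{Preliminaries}
\label{sec:prelim}

\noindent\textbf{Notation.} We write $\imath=\sqrt{-1}$, $X^*$ for an adjoint or a complex conjugate, $x_+=\max\{x,0\}$, and $1_B$ for the indicator function of a set $B$. Inner products are linear in the second argument. The qubit lowering operator is $\sigma_-=|0\rangle\langle1|$, and
$$
\mathcal D_X\rho=X\rho X^*-\tfrac12(X^*X\rho+\rho X^*X).
$$
A wavepacket is a unit vector $\xi\in L^2(\mathbb R;\mathbb C)$, and $f_{t]}=1_{(-\infty,t]}f$. The vectors $e_0,e_1,e_2$ are orthonormal in an auxiliary space.

\subsection{Systems driven by a single photon field}

Let $\Omega$ be the vacuum of a boson field, let $A^*(f)=\int f(t)\,dA^*(t)$, and let $A(f)$ be its adjoint. The single photon state is $1_\xi=A^*(\xi)\Omega$. A system with $(S,L,H)$ parameters $(I,L_t,0)$ evolves by the quantum stochastic differential equation \cite{HP84}
$$
dU(t)=\bigl(-\tfrac12L_t^*L_t\,dt+L_t\,dA^*(t)-L_t^*\,dA(t)\bigr)U(t).
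$$
For an initial system vector $\psi$, put $\Psi_0(t)=U(t)\,\psi\otimes\Omega$ and $\Psi_1(t)=U(t)\,\psi\otimes A^*(\xi_{t]})\Omega$. The quantum It\=o rule gives
\begin{equation}\label{eq:psi}
\begin{aligned}
d\Psi_0&=-\tfrac12L_t^*L_t\Psi_0\,dt+dA^*\,L_t\Psi_0,\\
d\Psi_1&=-(\tfrac12L_t^*L_t\Psi_1+\xi L_t^*\Psi_0)\,dt+dA^*\,(L_t\Psi_1+\xi\Psi_0).
\end{aligned}
\end{equation}
Identify $\Omega$ and $1_\xi$ with $|0\rangle$ and $|1\rangle$. The reduced system operators $\rho_{ij}$ for the inputs $|i\rangle\langle j|$ start at $\delta_{ij}|\psi\rangle\langle\psi|$ and obey the master equations \cite{GJNC12}
\begin{equation}\label{eq:master}
\dot\rho_{ij}=\mathcal D_{L_t}\rho_{ij}+\xi\,[\rho_{i-1,j},L_t^*]+\xi^*[L_t,\rho_{i,j-1}],
\end{equation}
in which terms with a negative index are zero.

\subsection{Absorbers and their efficiency}

A \emph{lowering operator} is a nonzero operator $L$ on a finite dimensional space $\mathcal H$ such that $[Q,L]=-L$ for some self-adjoint $Q$ with integer eigenvalues. This is the usual form of a coupling in the rotating wave approximation, with $Q$ the number of excitations.

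An \emph{absorber} for $L$ consists of $\mathcal H$ and an arbitrary separable ancilla space, prepared in any pure state independent of the field. It couples to the field through $L_t=\gamma(t)L$, where $\gamma$ is measurable, has bounded support and satisfies $|\gamma|\le1$. At finitely many times it applies arbitrary unitaries to $\mathcal H$ and the ancilla, which we include in $U(t)$. At the end, one qubit of the ancilla is kept as the memory. By dilation, this covers mixed initial states, resets, internal measurements and feedback from them.

An absorber defines a channel $\Phi$ from ${\rm span}\{\Omega,1_\xi\}$ to the memory. A noiseless memory of efficiency $\eta$ is the pure loss channel $\mathcal A_\eta$, which fixes $|0\rangle\langle0|$ and maps
$$
|1\rangle\langle0|\mapsto\sqrt\eta\,|1\rangle\langle0|,\qquad
|1\rangle\langle1|\mapsto\eta|1\rangle\langle1|+(1-\eta)|0\rangle\langle0|.
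$$
The quantity we shall determine is
$$
\eta^\star(\xi)=\sup\{\eta:\ \Phi\to\mathcal A_\eta\text{ along some sequence of absorbers}\}.
$$
Because limits are allowed, bounded piecewise continuous internal Hamiltonians are also covered, by the product formula. Perfect capture means $\eta^\star(\xi)=1$, that is, $\Phi$ can be made arbitrarily close to the identity.

Let $\Sigma$ be $\sigma_-$ acting on the memory. With $\Psi_i$ evaluated at $t=\infty$, define the dark count probability and the transfer amplitude by
$$
\delta=\|\Sigma\Psi_0\|^2,\qquad \chi=\langle\Psi_0,\Sigma\Psi_1\rangle .
$$
If $\Phi\to\mathcal A_\eta$, then $\delta\to0$, $\chi\to\sqrt\eta$ and $\|\Sigma\Psi_1\|^2\to\eta$. Hence
\begin{equation}\label{eq:limit}
\|\Sigma\Psi_0\|\to0,\qquad\|\Sigma\Psi_1-\sqrt\eta\,\Psi_0\|\to0 .
\end{equation}
Equations \eqref{eq:master} depend on $\xi$ and $\gamma$ only through $\xi\gamma^*$ and $|\gamma|$. When proving upper bounds we may therefore assume that $\xi\ge0$.

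\subsection{The tunable qubit with a bounded rate}

The absorber of \cite{NJY16} is the qubit $(I,u(t)\sigma_-,0)$, started in $|0\rangle$. After a phase correction its channel is $\mathcal A_{|\beta_u|^2}$, where
$$
\beta_u=\int u(t)^*\xi(t)\exp\Bigl(-\tfrac12\int_t^\infty|u|^2\Bigr)dt .
$$
We define $\eta_k(\xi)=\sup|\beta_u|^2$, the supremum being over $u$ of bounded support with $|u|^2\le k$. By dominated convergence, step functions give the same supremum. The first lemma records facts that are essentially known \cite{NJY16,ANK11,KB24}. The second is the comparison principle used in our upper bounds. Both are proved in the Appendix.

\begin{lemma}\label{lem:eta}
(a) If $k\le k'$, then $\eta_k\le\eta_{k'}\le(k'/k)\eta_k$.

(b) $\eta_k(\xi)=1$ if and only if $|\xi(t)|^2\le k\int_{-\infty}^t|\xi|^2$ for almost every $t$.

(c) If $\xi$ is bounded, vanishes for $t<0$, and $|\xi(t)|\to\xi_0>0$ as $t\downarrow0$, then $1-\eta_k(\xi)\sim(\ln4-1)\xi_0^2/k$ as $k\to\infty$.
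\end{lemma}

\begin{lemma}\label{lem:ref}
Let $\xi\ge0$ and $k,\epsilon>0$. Choose a bounded measurable set $B$ on which $\xi$ is bounded and for which $\int_{B^c}\xi^2\le\epsilon$. Define $P\ge\epsilon$, $f$ and $g$ by
$$
\dot P=\xi^2-f^2,\qquad P(-\infty)=\epsilon,\qquad f=1_B\,(\xi-\sqrt{kP})_+,\qquad g=\xi-f .
$$
Then $f$ is bounded, $g=\sqrt{kP}$ wherever $f>0$, and the following hold.

(a) Let $X$ be locally absolutely continuous with $X(-\infty)=0$. If $\dot X\le g^2+2fX\sqrt{k/P}$ almost everywhere on $\{X>P\}$, then $X\le P$ at all times.

(b) $\eta_k(\xi)\le P(\infty)\le(\sqrt{\eta_k(\xi)}+2\sqrt\epsilon)^2$.
\end{lemma}

\section{Optimal absorbers with a bounded coupling to an external field}
\label{sec:main}

For unit vectors $\phi_0,\phi_1\in\mathcal H\otimes\mathcal K$, with $\mathcal K$ any auxiliary space, put
$$
z=\langle\phi_0,L\phi_1\rangle,\qquad\Delta=\|L\phi_1\|^2-\|L\phi_0\|^2 .
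$$
Thus $|z|^2$ is the transition rate between the two states and $\Delta$ is the difference of their total emission rates. Let $\mathcal S$ be the set of all such pairs $(z,\Delta)$.

The pair depends linearly on $\sum_{ij}|i\rangle\langle j|\otimes{\rm Tr}_{\mathcal K}|\phi_i\rangle\langle\phi_j|$. By purification, this ranges over all positive operators on $\mathbb C^2\otimes\mathcal H$ whose diagonal blocks have unit trace. Hence $\mathcal S$ is compact and convex, and a finite dimensional $\mathcal K$ suffices. The set is also invariant under changes of the phase of $z$. We define
\begin{equation}\label{eq:R}
R(L)=\max_{(z,\Delta)\in\mathcal S}\ \min\{|z|^2,\Delta\}.
\end{equation}
Since $L$ is nilpotent and nonzero, some $\phi_1$ has $L\phi_1\ne0$ and $L^2\phi_1=0$. Taking $\phi_0$ proportional to $L\phi_1$ shows that $R(L)>0$. Also $R(L)\le\|L\|^2$ and $R(\alpha L)=|\alpha|^2R(L)$.

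\begin{theorem}\label{thm:main}
For every lowering operator $L$ on a finite dimensional space and every wavepacket $\xi$,
$$
\eta^\star(\xi)=\eta_{R(L)}(\xi).
$$
The optimum can be approached with $\gamma=1$ throughout the capture. In particular, perfect capture is possible if and only if $|\xi(t)|^2\le R(L)\int_{-\infty}^t|\xi|^2$ for almost every $t$.
\end{theorem}

The last assertion follows from the first and Lemma \ref{lem:eta}(b). By Gr\"onwall's inequality, it excludes every wavepacket that starts at a finite time. For a qubit, $R(\sqrt\kappa\,\sigma_-)=\kappa$, so the optimally tuned absorber of \cite{NJY16} cannot be improved by ancillas or driving.

We prove the lower bound in Section \ref{sec:lower} and the upper bound in Section \ref{sec:upper}, writing $R=R(L)$.

\subsection{Attaining $R(L)$ by error correction}
\label{sec:lower}

Take a maximizer in \eqref{eq:R} with $z>0$. Suppose that $z^2<\Delta$. Then $z<\|L\|$, and moving slightly towards a point of $\mathcal S$ with first coordinate $\|L\|$ would increase the minimum. Therefore the maximizer satisfies $R=\Delta\le z^2$, and the following lemma applies to it.

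\begin{lemma}\label{lem:code}
Suppose that $\phi_0,\phi_1$ satisfy $0<\Delta\le|z|^2$, and put $\lambda=\|L\phi_0\|^2$. For every $u\in\mathbb C$ with $|u|^2\le\Delta$ there are isometries $V,W$ from $\mathbb C^2$ into $\mathcal H$ tensored with an auxiliary space, having orthogonal ranges, such that
\begin{equation}\label{eq:split}
LV=u\,V\sigma_-+\sqrt\lambda\,W .
\end{equation}
\end{lemma}

\begin{proof}
Put $\phi_0'=\phi_0\otimes e_0$ and
$$
\phi_1'=\frac uz\,\phi_1\otimes e_0+\sqrt{\frac{|u|^2}{\Delta}-\frac{|u|^2}{|z|^2}}\;\phi_1\otimes e_1+\sqrt{1-\frac{|u|^2}{\Delta}}\;\phi_0\otimes e_2 .
$$
These unit vectors satisfy $\langle\phi_0',L\phi_1'\rangle=u$, $\|L\phi_0'\|^2=\lambda$ and $\|L\phi_1'\|^2=\lambda+|u|^2$. With $\omega=e^{2\pi\imath/3}$, define
$$
V|i\rangle=\frac1{\sqrt3}\sum_{l=0}^2\bigl(\omega^{l(Q-i)}\phi_i'\bigr)\otimes e_l,\qquad i=0,1 .
$$
For an operator $Y$ on $\mathcal H$,
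$$
\langle i|V^*YV|j\rangle=\frac13\sum_{l=0}^2\omega^{l(i-j)}\langle\phi_i',\omega^{-lQ}Y\omega^{lQ}\phi_j'\rangle .
$$
If $Y$ commutes with $Q$, this equals $\delta_{ij}\langle\phi_i',Y\phi_i'\rangle$. For $Y=L$ we have $\omega^{-lQ}L\omega^{lQ}=\omega^lL$, so only the entry $(i,j)=(0,1)$ survives. Consequently
\begin{equation}\label{eq:KL}
V^*V=I,\qquad V^*LV=u\sigma_-,\qquad V^*L^*LV=\lambda I+|u|^2\sigma_-^*\sigma_- .
\end{equation}
The operator $E=LV-uV\sigma_-$ thus satisfies $V^*E=0$ and $E^*E=\lambda I$. Take $W=E/\sqrt\lambda$. If $\lambda=0$, take any isometry with range orthogonal to that of $V$.
\end{proof}

The first term in \eqref{eq:split} will absorb the photon. The second describes emission at a rate independent of the logical state, and can be undone. Define encoding and correction channels by $\mathcal E(\rho)=V\rho V^*$ and
$$
\mathcal C(\rho)=V^*\rho V+W^*\rho W+{\rm Tr}\bigl((I-VV^*-WW^*)\rho\bigr)|0\rangle\langle0| .
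$$
For any $Y$ we have $\mathcal C(Y\mathcal E(\rho))=V^*YV\rho$ and $\mathcal C(\mathcal E(\rho)Y)=\rho V^*YV$. By \eqref{eq:split}, $\mathcal C(L\mathcal E(\rho)L^*)=|u|^2\sigma_-\rho\sigma_-^*+\lambda\rho$. Together with \eqref{eq:KL}, this gives
\begin{equation}\label{eq:intertwine}
\begin{gathered}
\mathcal C\mathcal E={\rm id},\qquad\mathcal C\mathcal D_L\mathcal E=\mathcal D_{u\sigma_-},\\
\mathcal C([L,\mathcal E\rho])=[u\sigma_-,\rho],\qquad\mathcal C([\mathcal E\rho,L^*])=[\rho,u^*\sigma_-^*].
\end{gathered}
\end{equation}

Let $u(t)$ be a step function on $[-T,T]$ with $|u|^2\le R$. Divide this interval into steps of length at most $h$ on which $u$ is constant. Start the memory in $|0\rangle$. In each step, encode it with $\mathcal E$ for the current value of $u$, let the device evolve with $\gamma=1$, and apply $\mathcal C$.

Let $\zeta$ be the integral of $1+|\xi|$ over a step. The propagator of \eqref{eq:master} over that step is the identity, plus the integrated generator, plus $O(\zeta^2)$. By \eqref{eq:intertwine}, the step acts on the memory as the tunable qubit does, up to $O(\zeta^2)$. Now $\sum\zeta$ is independent of $h$, and
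$$
\sum\zeta^2\le h\int_{-T}^T(1+|\xi|)^2 .
$$
The accumulated error is therefore $O(h)$. After a phase correction $\Phi\to\mathcal A_{|\beta_u|^2}$, which proves $\eta^\star\ge\eta_R$.

\subsection{Bounding the efficiency by reweighting the output field}
\label{sec:upper}

An absorber may use states with $|z|^2>R$, but for these $\Delta\le R<|z|^2$. We will show that whatever it gains in this way is lost on output records containing many photons. A pure loss channel must have the same transfer amplitude on every record, so it cannot benefit.

We first claim that there is $\theta\in[0,1]$ such that
\begin{equation}\label{eq:support}
\theta\,\frac{|\gamma|^2\Delta}{R}+2(1-\theta)\frac{|\gamma z|}{\sqrt R}\le2-\theta
\qquad\text{for all }(z,\Delta)\in\mathcal S,\ |\gamma|\le1 .
\end{equation}
The convex set $\mathcal S\cap\mathbb R^2$ is disjoint from the open quadrant $\{z>\sqrt R,\ \Delta>R\}$. A separating functional has nonnegative coefficients, and normalizing them gives \eqref{eq:support} for $|\gamma|=1$. For $|\gamma|<1$, choose a unit vector $\phi_\circ$ with $L\phi_\circ=0$. The vectors
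$$
|\gamma|\phi_0\otimes e_0+\sqrt{1-|\gamma|^2}\,\phi_\circ\otimes e_1,\qquad\phi_1\otimes e_0
$$
give a point $(|\gamma|z,\Delta')\in\mathcal S$ with $\Delta'\ge|\gamma|^2\Delta$. The claim follows.

Assume $\xi\ge0$, and take $B,P,f,g$ from Lemma \ref{lem:ref} with $k=R$. Let $s\ge1$ be a bounded function equal to $1$ outside $B$. Let $\Gamma$ be the field operator that multiplies the $j$-photon wavefunction at $(t_1,\dots,t_j)$ by $\prod_i\sqrt{s(t_i)}$. For an arbitrary absorber, put
\begin{equation}\label{eq:xy}
y(t)=\Gamma\Psi_0(t),\qquad x(t)=\Gamma\bigl(\Psi_1(t)-A^*(f_{t]})\Psi_0(t)\bigr).
\end{equation}
By \eqref{eq:psi}, the $j$-photon components of these vectors solve
\begin{align*}
dy&=-\tfrac12L_t^*L_ty\,dt+\sqrt s\,dA^*\,L_ty,\\
dx&=-(\tfrac12L_t^*L_tx+\xi L_t^*y)\,dt+\sqrt s\,dA^*\,(L_tx+gy).
\end{align*}
These equations determine the components recursively in $j$. Since $s$ and $L_t$ are bounded, Picard iteration gives a solution of finite norm, so the vectors \eqref{eq:xy} are well defined. The internal unitaries preserve their norms. The It\=o rule gives
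\begin{equation}\label{eq:norms}
\begin{aligned}
\tfrac d{dt}\|y\|^2&=(s-1)\|L_ty\|^2,\\
\tfrac d{dt}\|x\|^2&=(s-1)\|L_tx\|^2-2(\xi-sg)\,\Re\langle y,L_tx\rangle+sg^2\|y\|^2 .
\end{aligned}
\end{equation}
In particular $\|y\|\ge1$.

Let $M$ count the output photons in $B$. Equations \eqref{eq:norms} also hold with $f=0$, $g=\xi$ and $s=\alpha^2$ on $B$. Gr\"onwall's inequality then gives, for each $\alpha\ge1$,
\begin{equation}\label{eq:moments}
\|\alpha^M\Psi_i(\infty)\|\le K_\alpha,\qquad i=0,1 .
\end{equation}
The constant depends on $\alpha,B,\xi$ and $\|L\|$, but not on the absorber.

We now choose
$$
s=1+\frac{\theta f}{\sqrt{RP}},\qquad X=\frac{\|x\|^2}{\|y\|^2}.
$$
Because $g=\sqrt{RP}$ wherever $f>0$, we have $\xi-sg=(1-\theta)f$ and $sg^2=g^2+\theta f\sqrt{RP}$. At a time when $X>P$, let $(z,\Delta)\in\mathcal S$ be the point defined by $\phi_0=y/\|y\|$ and $\phi_1=x/\|x\|$, regarding the field as part of $\mathcal K$. Then \eqref{eq:norms} yields
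\begin{align*}
\dot X&\le g^2+\theta f\sqrt{RP}+\frac{\theta f}{\sqrt{RP}}X|\gamma|^2\Delta+2(1-\theta)f\sqrt X\,|\gamma z|\\
&\le g^2+fX\sqrt{\frac RP}\left(\theta+\theta\frac{|\gamma|^2\Delta}R+2(1-\theta)\frac{|\gamma z|}{\sqrt R}\right)
\le g^2+2fX\sqrt{\frac RP}.
\end{align*}
The second inequality uses $X>P$, and the third uses \eqref{eq:support}. By Lemma \ref{lem:ref}(a), every absorber satisfies
\begin{equation}\label{eq:key}
\|x(\infty)\|^2\le P(\infty)\,\|y(\infty)\|^2 .
\end{equation}

Finally, let $\Phi\to\mathcal A_\eta$ along a sequence of absorbers, with $\epsilon$ fixed. The functions $f$ and $s$ do not depend on the absorber. At $t=\infty$ put $v_0=\Sigma\Psi_0$ and $v_1=\Sigma\Psi_1-\sqrt\eta\,\Psi_0$. Since $\Sigma$ commutes with field operators,
$$
\Sigma x-\sqrt\eta\,y=\Gamma v_1-\Gamma A^*(f)v_0 .
$$
As $f$ is supported in $B$, the operator $A^*(f)$ raises $M$ by one and satisfies $\|A^*(f)v\|\le\|f\|\,\|\sqrt{M+1}\,v\|$. The right hand side therefore has norm at most a constant times $\|\alpha^Mv_0\|+\|\alpha^Mv_1\|$, with $\alpha=2\sup\sqrt s$. By \eqref{eq:limit} and \eqref{eq:moments},
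$$
\|\alpha^Mv_i\|^2\le\|v_i\|\,\|\alpha^{2M}v_i\|\le2K_{\alpha^2}\|v_i\|\to0 .
$$
Hence $\sqrt\eta\,\|y\|\le\|x\|+o(1)$. With $\|y\|\ge1$ and \eqref{eq:key}, this gives $\eta\le P(\infty)$. Letting $\epsilon\to0$ in Lemma \ref{lem:ref}(b) proves $\eta^\star\le\eta_R$ and completes the proof of Theorem \ref{thm:main}. \qed

\subsection{An ensemble of atoms}

Consider $n$ two-level atoms with $L=\sqrt\kappa\,J_-$, where $J_-=\sum_l\sigma_{l,-}$. We also allow each atom to decay into unobserved modes at rate $\kappa_0\ge0$. This adds $\kappa_0\sum_l\mathcal D_{\sigma_{l,-}}\rho_{ij}$ to \eqref{eq:master} while the absorber operates. The ancilla remains noiseless. Put
$$
p=\frac{n\kappa}{n\kappa+\kappa_0},
$$
which is $C/(1+C)$ for the cooperativity $C=n\kappa/\kappa_0$. In this notation, the optimum for the weakly excited ensemble of \cite{KB24}, with the cavity eliminated, is $p\,\eta_{\kappa n/p}(\xi)$.

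\begin{theorem}\label{thm:atoms}
Let $n\ge6$ and $j=\lfloor n/2\rfloor$, and put
$$
R_n^-=\frac{nj^2(n-j)}{2nj-n-j},\qquad R_n^+=\frac{(n+1)^2}8+\frac n2 .
$$
Both numbers are $n^2/8+O(n)$, and $R_n^-\le R(J_-)\le R_n^+$. For every $\kappa_0\ge0$ and every wavepacket $\xi$,
$$
p\,\eta_{\kappa R_n^-/p}(\xi)\le\eta^\star(\xi)\le p\,\eta_{\kappa R_n^+/p}(\xi).
$$
\end{theorem}

\begin{proof}
\emph{The rate.} Let $Q$ count the excited atoms. We have $\|J_-\|^2\le(n+1)^2/4$ and $[J_-,J_-^*]=n-2Q\le n$. Thus, for the operator $J_-$,
$$
|z|^2+\Delta\le\|J_-^*\phi_0\|^2-\|J_-\phi_0\|^2+\|J_-\phi_1\|^2\le2R_n^+,
$$
and $R(J_-)\le R_n^+$.

Let $D_i$ be the normalized symmetric state with $i$ excitations, so that $J_-D_i=\sqrt{\ell_i}\,D_{i-1}$ with $\ell_i=i(n-i+1)$. Take
\begin{equation}\label{eq:dicke}
\phi_1=D_j,\qquad\phi_0=\sqrt\mu\,D_{j-1}+\sqrt\nu\,D_n+\sqrt{1-\mu-\nu}\,D_0,
\end{equation}
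where $\mu$ and $\nu$ solve
\begin{equation}\label{eq:munu}
\mu(\ell_j+\ell_{j-1})+\nu n=\ell_j,\qquad\mu(j-1)(j-2)+\nu n(n-1)=j(j-1).
\end{equation}
Eliminating $\nu$ and using $(n-1)\ell_i-i(i-1)=ni(n-i)$ gives
$$
\mu=\frac{nj(n-j)}{(n-j+1)(2nj-n-j)}.
$$
For $n\ge6$ we have $0<\mu\le(2-1/j-1/n)^{-1}\le2/3$. The second equation in \eqref{eq:munu} then gives $0\le\nu\le1/4$, so \eqref{eq:dicke} is well defined. The first equation says that $\Delta=z^2=\mu\ell_j=R_n^-$. Hence $R(J_-)\ge R_n^-$.

\emph{The lower bound on $\eta^\star$.} Put $S_q=n^{-1/2}\sum_le^{2\pi\imath ql/n}\sigma_{l,-}$ for $q=0,\dots,n-1$. Then $\sum_l\mathcal D_{\sigma_{l,-}}=\sum_q\mathcal D_{S_q}$ and $S_0=J_-/\sqrt n$. For $l\ne l'$, the compression of $\sigma_{l,-}^*\sigma_{l',-}$ to the symmetric subspace is $Q(n-Q)/(n(n-1))$. For $q\ne0$, the compression of $S_q^*S_q$ is therefore
$$
\frac Qn-\frac{Q(n-Q)}{n(n-1)}=\frac{Q(Q-1)}{n(n-1)}.
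$$
By the second equation in \eqref{eq:munu}, this has the same expectation $\lambda'>0$ in $\phi_0$ and $\phi_1$.

Apply Lemma \ref{lem:code} to $L'=\sqrt{\kappa/p}\,J_-$ and the pair \eqref{eq:dicke}, with $|u|^2\le\kappa R_n^-/p$. Its proof shows that $V^*S_q^*S_qV=\lambda'I$ for $q\ne0$, and that the ranges of $V$ and $W$ are symmetric in the atoms. The isometries $W_q=S_qV/\sqrt{\lambda'}$ map into distinct eigenspaces of the cyclic shift of the atoms, none with eigenvalue $1$. Their ranges are thus orthogonal to each other and to those of $V$ and $W$.

Add the terms $W_q^*\rho W_q$ to $\mathcal C$, and remove these ranges from the projection in its last term. Then \eqref{eq:intertwine} still holds for $L'$, and $\mathcal C\mathcal D_{S_q}\mathcal E=0$ for $q\ne0$. Since
$$
\mathcal D_L+\kappa_0\mathcal D_{S_0}=\mathcal D_{L'},\qquad L=\sqrt p\,L',
$$
the protocol of Section \ref{sec:lower} converges to the equations of the tunable qubit with $\xi$ replaced by $\sqrt p\,\xi$. In \eqref{eq:master}, this replacement multiplies $\rho_{10}$ and $\rho_{01}$ by $\sqrt p$, and $\rho_{11}-\rho_{00}$ by $p$. It therefore precomposes the channel with $\mathcal A_p$, and we obtain $\mathcal A_{p|\beta_u|^2}$.

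\emph{The upper bound on $\eta^\star$.} For arbitrary $\gamma$, the dissipator is
$$
\mathcal D_{\gamma L'}+\kappa_0(1-|\gamma|^2)\mathcal D_{S_0}+\kappa_0\sum_{q\ne0}\mathcal D_{S_q}.
$$
The last two terms generate channels on the atoms. They can be replaced by frequent internal operations, with an error that tends to zero by the estimate in Section \ref{sec:lower}. Hence $\Phi=\Phi'\circ\mathcal A_p$, where $\Phi'$ is a limit of channels of absorbers for $L'$ without spontaneous emission. The linear map $\mathcal A_p$ is invertible, so $\Phi\to\mathcal A_\eta$ implies $\eta\le p$ and $\Phi'\to\mathcal A_{\eta/p}$. Theorem \ref{thm:main} gives $\eta/p\le\eta_{R(L')}\le\eta_{\kappa R_n^+/p}$.
\end{proof}

The code \eqref{eq:dicke} explains the constant $1/8$. Logical one radiates at the peak rate, about $\kappa n^2/4$. Half of this emission leads to logical zero and is available for absorption. The other half is matched by the emission of logical zero and is corrected.

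\subsection{Effect of allowing added noise}

Theorem \ref{thm:main} concerns the limit of vanishing noise. The next bound holds for each individual absorber. It also applies to a resonator, $L=\sqrt\kappa\,a$ with $[a,a^*]=1$. Its proof is related to differential bounds on the quantum Fisher information \cite{WL22}.

\begin{proposition}\label{prop:noise}
Let $L$ be a lowering operator or $\sqrt\kappa\,a$, and let $\vartheta,k>0$. If an absorber satisfies $\|L_t^*\Psi_0(t)\|^2+\vartheta\|L_t\Psi_0(t)\|^2\le k$ at all times, then
$$
|\chi|^2\le(1-\delta+\delta/\vartheta)\,\eta_k(\xi).
$$
\end{proposition}

\begin{proof}
Assume $\xi\ge0$ and take $P,f,g$ from Lemma \ref{lem:ref}. Put $x=\Psi_1-A^*(f_{t]})\Psi_0$ and $\tilde x=A(f_{t]})\Psi_0$. The input-output relation
$$
U(t)^*A(f_{t]})U(t)=A(f_{t]})+\int_{-\infty}^tf(\tau)U(\tau)^*L_\tau U(\tau)\,d\tau
$$
and its adjoint give
\begin{align*}
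U(t)^*x&=\psi\otimes A^*(g_{t]})\Omega-\int_{-\infty}^tf(\tau)U(\tau)^*L_\tau^*\Psi_0(\tau)\,d\tau,\\
U(t)^*\tilde x&=\int_{-\infty}^tf(\tau)U(\tau)^*L_\tau\Psi_0(\tau)\,d\tau .
\end{align*}
For the resonator, these identities follow from the linear Langevin equation on each interval between internal operations, the integrands being bounded by hypothesis. The integrands at time $\tau$ contain no photons after $\tau$. Therefore
$$
\tfrac d{dt}\|x\|^2=g^2-2f\,\Re\langle L_t^*\Psi_0,x\rangle,\qquad
\tfrac d{dt}\|\tilde x\|^2=2f\,\Re\langle L_t\Psi_0,\tilde x\rangle .
$$
By the Cauchy--Schwarz inequality, $X=\|x\|^2+\vartheta\|\tilde x\|^2$ satisfies $\dot X\le g^2+2f\sqrt{kX}$. Lemma \ref{lem:ref}(a) gives $X\le P$. At $t=\infty$,
$$
\chi=\langle\Sigma^*\Psi_0,x\rangle+\langle\tilde x,\Sigma\Psi_0\rangle,\qquad\|\Sigma^*\Psi_0\|^2=1-\delta .
$$
Thus $|\chi|^2\le(1-\delta+\delta/\vartheta)P(\infty)$. Let $\epsilon\to0$.
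\end{proof}

The entanglement fidelity of $\Phi$ is $F=\frac14(1-\delta+\|\Sigma\Psi_1\|^2+2\Re\chi)\le\frac12(1+|\chi|)$. Taking $\vartheta=1$, we find for every absorber that
\begin{equation}\label{eq:fid}
1-F\ge\tfrac14\bigl(1-\eta_k(\xi)\bigr),
\end{equation}
where $k$ bounds the expectation of $LL^*+L^*L$ under vacuum input. For atoms with $\kappa_0=0$ we may take $k=\kappa n(n+2)/2$. For a resonator with mean photon number at most $N$ we may take $k=\kappa(2N+1)$.

The channel $\mathcal A_\eta$ has $F=(1+\sqrt\eta)^2/4$. For a wavepacket as in Lemma \ref{lem:eta}(c) and $\kappa_0=0$, Theorem \ref{thm:atoms} and \eqref{eq:fid} thus show that the infimum of $1-F$ over all absorbers with $n$ atoms has exact order $n^{-2}$. For the weakly excited ensemble the order is $n^{-1}$.

\subsection{A resonator with a bounded photon number}

\begin{theorem}\label{thm:res}
Let $L=\sqrt\kappa\,a$ and $N\ge0$. In the definition of $\eta^\star$, admit only absorbers with $\|a\Psi_0(t)\|^2\le N$ at all times. The energy of the ancilla is unrestricted. Then, for every wavepacket $\xi$,
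$$
\eta^\star(\xi)=\eta_{\kappa(N+1)}(\xi).
$$
The optimum can be approached with $\gamma=1$ and Gaussian operations during the capture.
\end{theorem}

\begin{proof}
Proposition \ref{prop:noise} applies with $k=\kappa(N+1+\vartheta N)$. If $\Phi\to\mathcal A_\eta$, then $\delta\to0$ and $|\chi|^2\to\eta$, so $\eta\le\eta_k$. Letting $\vartheta\to0$ and using Lemma \ref{lem:eta}(a) proves the upper bound.

For the lower bound, let $u$ be a step function with $G=|u|^2/\kappa\le N+1$, and use a memory oscillator $b$, initially in the vacuum. In each step of length $h$, take a fresh vacuum mode $b_0$. If $G\ge1$, follow \cite{SZ24} and use a two-mode squeezer to prepare
$$
a=\sqrt G\,b+\sqrt{G-1}\,b_0^*,\qquad\tilde a=\sqrt G\,b_0^*+\sqrt{G-1}\,b,
$$
where $\tilde a$ is the creation operator of an ancilla mode. If $G<1$, use a beam splitter to prepare
$$
a=\sqrt G\,b+\sqrt{1-G}\,b_0,\qquad\tilde a=\sqrt G\,b_0-\sqrt{1-G}\,b .
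$$
In both cases $\sqrt G\,a-\sqrt{|G-1|}\,\tilde a=b$.

During the step $[t,t+h]$, the operator $a$ evolves into
$$
a'=ra-\sqrt\kappa\int_t^{t+h}e^{-\kappa(t+h-\tau)/2}dA(\tau),\qquad r=e^{-\kappa h/2}.
$$
The combination
$$
b'=\frac{\sqrt G\,a'-r\sqrt{|G-1|}\,\tilde a}{\sqrt{r^2+G(1-r^2)}}
=\frac{rb-|u|\int_t^{t+h}e^{-\kappa(t+h-\tau)/2}dA(\tau)}{\sqrt{r^2+G(1-r^2)}}
$$
satisfies $[b',b'^*]=1$. A second Gaussian unitary moves it into the memory, and the resonator is reset. With phase rotations of the memory before and after the step,
$$
b'=\bigl(1-\tfrac12|u|^2h+O(h^2)\bigr)b-u^*\int_t^{t+h}(1+O(h))\,dA(\tau),
$$
where the error terms are scalars.

The memory operator is always a linear combination of its initial value and input annihilation operators. Under vacuum input the memory is therefore empty at the start of each step, and $\|a\Psi_0\|^2\le(G-1)_+\le N$ throughout. For the same reason, the final channel into the two lowest memory levels is exactly a pure loss channel, up to a phase. Its efficiency tends to $|\beta_u|^2$ as $h\to0$.
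\end{proof}

\subsection{A numerical example}

Take the wavepacket studied in \cite{NJY16}, $\xi(t)=\sqrt c\,e^{-ct/2}$ for $t\ge0$. Let $\epsilon\to0$ in Lemma \ref{lem:ref}. For $k\ne c$,
$$
\sqrt{P(t)}=\frac{2\sqrt{kc}}{k-c}\bigl(e^{-ct/2}-e^{-kt/2}\bigr)
$$
until $\sqrt{kP}=\xi$, which occurs when $e^{-(k-c)t/2}=(k+c)/(2k)$. Afterwards $f=0$. Hence
$$
\eta_k(\xi)=\Bigl(1+\frac ck\Bigr)\Bigl(\frac{k+c}{2k}\Bigr)^{2c/(k-c)},
$$
with the limiting value $2/e$ at $k=c$.

Let $n=100$, $\kappa_0=0$ and $c=100\kappa$. The weakly excited ensemble reaches $2/e\approx0.736$. Here $R_n^-\approx1269$ and $R_n^+\approx1325$, so the optimal noiseless efficiency of the same atoms lies between $0.970$ and $0.972$.

\section{Conclusion}
\label{sec:concl}

Under ideal internal control, a finite dimensional lowering operator affects optimal noiseless capture through the single number $R(L)$. The tunable qubit of \cite{NJY16}, with its rate bounded by this number, gives the exact optimum for every wavepacket. The rate is quadratic in the size of an atomic ensemble, and its analogue for a resonator is $\kappa(N+1)$.

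Our constructions need error-free operations that are fast compared with the enhanced emission rate, and a Markov model that remains valid on that time scale. We have not optimized the speed of the control. For memories that add noise, we have bounded the optimal fidelity but have not determined it exactly.

\appendix
\section*{Appendix: Proofs of Lemmas \ref{lem:eta} and \ref{lem:ref}}

\begin{proof}[Proof of Lemma \ref{lem:ref}]
The right hand side of the equation for $P$ lies in $[0,\xi^2]$, is Lipschitz in $P\ge\epsilon$, and is independent of $P$ outside $B$. There is thus a unique solution, and it satisfies $\dot P=g^2+2f\sqrt{kP}$.

(a) On $\{X>P\}$ we have $\frac d{dt}(X-P)\le2f\sqrt{k/P}\,(X-P)$. Apply Gr\"onwall's inequality to $(X-P)_+$, which vanishes at early times.

(b) For an admissible $u$, let $\dot\beta=-\frac12|u|^2\beta+u^*\xi$ with $\beta(-\infty)=0$, so that $\beta(\infty)=\beta_u$. Using $|\xi-u\beta|^2\ge2f\Re(\xi-u\beta)-f^2$, we get
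$$
\tfrac d{dt}|\beta|^2=\xi^2-|\xi-u\beta|^2\le g^2+2f\sqrt k\,|\beta| .
$$
Part (a) gives $|\beta_u|^2\le P(\infty)$. Conversely, for $u=1_B\min\{\sqrt k,\xi/\sqrt P\}$,
$$
\tfrac d{dt}\sqrt P=-\tfrac12u^2\sqrt P+u\xi+1_{B^c}\frac{\xi^2}{2\sqrt P}.
$$
Variation of constants gives $\sqrt{P(\infty)}\le\sqrt\epsilon+\beta_u+\frac12\sqrt\epsilon$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:eta}]
We may assume that $\xi\ge0$ and $u\ge0$.

(a) Monotonicity is clear. Multiplying a control $u$ by $\sqrt{k/k'}$ multiplies $\beta_u$ by at least this factor.

(b) Put $w(t)=u(t)\exp(-\frac12\int_t^\infty u^2)$. Then $\beta_u=\langle w,\xi\rangle$, $\|w\|\le1$, and $w(t)^2\le k(1-\int_t^\infty w^2)$. If $\eta_k=1$, then $\xi$ is an $L^2$ limit of such functions and inherits the last inequality. Conversely, suppose that $m(t)=\int_{-\infty}^t\xi^2$ satisfies $\dot m\le km$. Then $m>0$ everywhere. The control $u=1_{[-T,T]}\xi/\sqrt m$, taken from \cite{NJY16}, gives $\beta_u=(m(T)-m(-T))/\sqrt{m(T)}\to1$.

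(c) In Lemma \ref{lem:ref} take $\epsilon=k^{-4}$ and $B=[0,T]$ with $T\ge1$ large enough. Then $1-\eta_k=\int f^2+O(k^{-2})$. For $0\le\tau\le k$, the function $v(\tau)=\sqrt{kP(\tau/k)}$ solves
$$
v'=\begin{cases}\xi-v/2,&v\le\xi,\\ \xi^2/(2v),&v>\xi,\end{cases}\qquad v(0)=k^{-3/2},
$$
with $\xi$ evaluated at $\tau/k$. The right hand side is Lipschitz in $(\xi,v)$. Hence $v$ converges locally uniformly to the solution for $\xi=\xi_0$ and $v(0)=0$. That solution equals $2\xi_0(1-e^{-\tau/2})$ until $\tau=\ln4$ and then increases without bound. Since $v$ is nondecreasing and $\xi$ is bounded, $f(\tau/k)$ vanishes beyond a fixed value of $\tau$ for all large $k$. Therefore
$$
k\int f^2\to\xi_0^2\int_0^{\ln4}(2e^{-\tau/2}-1)^2d\tau=(\ln4-1)\xi_0^2 .
$$
\end{proof}

\end{document}
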